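\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\trn}{^{\top}}
\allowdisplaybreaks

\begin{document}

\title{Robustly attractive Lipschitz networks with arbitrary size and switching have sum-type Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
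\maketitle

\begin{abstract}
Multi-agent systems of unknown size are often replaced by an \emph{infinite network}, whose stability is then certified by adding up Lyapunov functions of the agents. We prove a converse theorem for this method. We consider finitely many types of globally Lipschitz nonlinear agents with an equilibrium at the origin, coupled additively in pairs over arbitrarily switching graphs of weighted degree at most one. Suppose that all solutions of every \emph{finite} network converge to zero, also under parasitic couplings below a threshold that is independent of the size. No decay rate and no overshoot bound are assumed. Then a single sum-type Lyapunov function, characterized by a two-agent dissipation inequality, serves all sizes and topologies, and the infinite network is exponentially input-to-state stable in an \emph{Orlicz} sequence space. These three properties are in fact equivalent. For positively homogeneous dynamics the space can be chosen as some $\ell^p$. In general no $\ell^p$ space will do, and the robustness margin cannot be omitted. We apply the theorem to networks with arrivals and departures and to diffusively coupled linear agents.
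\end{abstract}

\section{Introduction}

In vehicle fleets, power grids and sensor networks, the designer knows which kinds of devices will take part. The number of devices and the way in which they are connected are unknown and change during operation. Such systems are called \emph{open multi-agent systems} \cite{HM17,FF21}, and a stability certificate for them has to cover all sizes and topologies at once.

Noroozi, Mironchenko, Kawan and Zamani \cite{NMKZ20} propose to over-approximate an open system by an infinite network on an $\ell^p$ space. Extending \cite{KMS21}, they show that under a spectral small-gain condition a weighted sum of local Lyapunov functions proves exponential input-to-state stability (eISS) of this network. They leave open how far the infinite model is from the real system. There are three places where something could be lost. The infinite network might be unstable although all finite networks are stable. The sequence space might be the wrong one. Finally, a stable network might have no Lyapunov function of sum type.

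Existing results do not settle these points. The nonlinear small-gain theorems of \cite{MKG21} and the dissipativity conditions of \cite{Wil72,JB25} are sufficient conditions. Converse ISS Lyapunov theorems, from \cite{SW95} to the recent infinite-dimensional result \cite{BM26}, concern one system on a given normed space and yield a function without separable structure. The converse small-gain theorems of \cite{GLW15,NMW22} start from a stability estimate for the whole discrete-time network and produce functions that decrease only over several time steps. Necessity of scaled small-gain conditions is known for linear plants with time-varying uncertainty, again in a prescribed norm \cite{Sha94}. For the existence and nonexistence of separable Lyapunov functions of monotone systems, see \cite{DIRR15}.

In this paper we start from a qualitative property of the finite networks and \emph{construct} both the sequence space and the sum-type Lyapunov function. The agents are globally Lipschitz, belong to finitely many types and have an equilibrium at the origin. They interact additively in pairs, and the topology may switch arbitrarily subject to a bound on the weighted degrees. We assume that each finite network is attractive, and that it stays so under parasitic couplings below a threshold independent of its size. Theorem~\ref{MT} states that this is equivalent to the existence of a sum-type Lyapunov function, and also to eISS of the infinite network in some Orlicz space. Thus, for robust stability in this class, the first and the third loss do not occur once the space is chosen suitably. The second loss is real: the $\ell^p$ scale suffices for positively homogeneous dynamics, but not for all nonlinear ones. We treat stability of the origin only, not of the general closed sets considered in \cite{NMKZ20}, and we do not compare individual trajectories of finite and infinite networks.

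The proof draws on several classical ideas. The alternative between a Lyapunov function and recurrence under small perturbations goes back to Conley \cite{Con78}. We obtain it for populations of agents from linear programming duality, in the way that prices arise in linear production models \cite{Gal60}. Smoothing is done with box splines \cite{BHR93}. The appearance of an exponent $p$ that is absent from the hypotheses has a linear antecedent in Krivine's theorem \cite{Kri76}, which we do not use. The main new difficulty is that duality gives a function only on a bounded range of amplitudes, with no control of its constants. We overcome this by a compression of its increments, which makes the constants uniform over all amplitudes.

Section~\ref{sec:prelim} describes the networks, and Section~\ref{sec:eISS} introduces the stability notions. Section~\ref{sec:moves} contains two technical lemmas, from which the main result is derived in Section~\ref{sec:main}. Applications and counterexamples follow in Section~\ref{sec:appl}, and Section~\ref{sec:concl} concludes. The auxiliary results are proved in the Appendix.

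\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The Euclidean norm is denoted by $|\cdot|$. For a finite or infinite sequence $x=(x_i)$ of vectors, $|x|_p$ is the $\ell^p$ norm of $(|x_i|)$. The symbol $\EE$ denotes expectation.

A \emph{gauge} is a convex function $\omega\in\mathcal{K}_\infty$ with $\sup_{r>0}\omega(2r)/\omega(r)<\infty$. For a gauge, $\omega(r)/r$ is nondecreasing, and $\omega(kr)/\omega(r)$ is bounded for each fixed $k>0$. We put
\[
 \rho_\omega(x):=\sum_i\omega(|x_i|).
\]
The sequences with $\rho_\omega(x)<\infty$ form the \emph{Orlicz space} $\ell^\omega\subset\ell^\infty$. The gauge $\omega(r)=r^p$, $1\le p<\infty$, gives $\ell^p$.

\subsection{Finite and infinite interconnections}

Let $\TC$ be a finite set of \emph{types}. The state of an agent is an element of $E:=\TC\times\R^n$. The type is a label that never changes. Norms, sums, derivatives and the expression $x=0$ all refer to the component in $\R^n$. An isolated agent obeys $\dot x=f(x)$, where $f:E\to\R^n$.

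A \emph{coupling} $g$ belongs to an ordered pair of types. It assigns two vectors $g_1(x_1,x_2),g_2(x_1,x_2)\in\R^n$ to states $x_1,x_2$ of these types. We fix a possibly infinite set $\GC$ of couplings and define the \emph{pair fields}
\[
 F^g_l(x_1,x_2):=f(x_l)+g_l(x_1,x_2),\qquad l=1,2,\quad g\in\GC .
\]

\begin{assumption}\label{ass}
The set $\GC$ contains the zero coupling for every pair of types. There is $L>0$ such that all $F_l^g$ vanish at the origin and are $L$-Lipschitz with respect to the norm $\max\{|x_1|,|x_2|\}$.
\end{assumption}

This assumption is in force throughout. In particular, $f$ is $L$-Lipschitz and $f(0)=0$.

Let $I$ be a finite set or $\N$, and assign a type to each agent $i\in I$. A \emph{link} $e$ consists of two distinct agents $i_1(e),i_2(e)$, a coupling $g^e\in\GC$ for their types, and a weight $\alpha_e>0$. A \emph{topology} is a countable family of links such that
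\begin{equation}\label{eq:degree}
 \alpha(i):=\sum_{e:\ i\in\{i_1(e),i_2(e)\}}\alpha_e\le1\qquad\text{for all } i\in I .
\end{equation}
Any other uniform bound on the weighted degrees can be absorbed into $\GC$. The network is
\begin{equation}\label{eq:net}
 \Sigma_i:\quad \dot x_i=f(x_i)+\sum_{(e,l):\ i_l(e)=i}\alpha_e\,g^e_l\big(x_{i_1(e)},x_{i_2(e)}\big)+u_i,\qquad i\in I.
\end{equation}
The topology may depend on time in any piecewise constant way, with finitely many switches on bounded intervals. By a \emph{network} we mean a choice of $I$, of the types and of such a switching signal.

Inputs are measurable in each component, and $|u(\cdot)|_\infty$ is bounded on bounded intervals. By \eqref{eq:degree}, the right-hand side of \eqref{eq:net} without $u_i$ is a convex combination of $f(x_i)$ and pair fields. It is therefore $L$-Lipschitz on $\ell^\infty$. Picard iteration gives, for each $x(0)\in\ell^\infty$, a unique solution of the componentwise integral equations that is locally bounded in $\ell^\infty$. It exists for all $t\ge0$.

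\section{Robust attractivity and exponential input-to-state stability}\label{sec:eISS}

We begin with the property of the finite networks.

\begin{definition}\label{def:robust}
A solution of a finite network is an \emph{$\varepsilon$-solution} if for almost all $t$ its input satisfies
\[
 |u_i(t)|\le\sum_{j\in I}\beta_{ij}(t)|x_j(t)|,\qquad i\in I,
\]
for some nonnegative matrix $(\beta_{ij}(t))$ whose row and column sums are at most $\varepsilon$. We call $(f,\GC)$ \emph{robustly attractive} if there is $\varepsilon>0$ such that every $\varepsilon$-solution of every finite network converges to zero.
\end{definition}

The numbers $\beta_{ij}$ are the gains of \emph{parasitic couplings}, that is, of modeling errors and of cross-talk between agents, linked or not. Only the margin $\varepsilon$ has to be independent of the size. The corresponding property of infinite networks is quantitative.

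\begin{definition}\label{def:eISS}
The infinite network is \emph{uniformly eISS in $\ell^\omega$} if there are $M,\mu>0$ such that every solution of every network with $I=\N$ and $x(0)\in\ell^\omega$ satisfies
\begin{equation}\label{eq:eISS}
 \rho_\omega(x(t))\le M\rme^{-\mu t}\rho_\omega(x(0))+M\int_0^t\rme^{-\mu(t-s)}\rho_\omega(u(s))\,\rmd s,\qquad t\ge0 .
\end{equation}
\end{definition}

For $\omega(r)=r^p$ this implies eISS in $\ell^p$ in the sense of \cite{KMS21,NMKZ20}, with a linear gain and uniformly in the switching signal.

\begin{definition}\label{def:V}
A function $V:E\to\R_+$, continuously differentiable where $x\neq0$, is a \emph{pairwise Lyapunov function with gauge $\omega$} if there are $C,\lambda>0$ such that $V(0)=0$,
\begin{equation}\label{eq:bounds}
 C^{-1}\omega(|x|)\le V(x)\le C\omega(|x|),\qquad |x|\,|\nabla V(x)|\le C\omega(|x|)
\end{equation}
for all $x\ne0$, and
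\begin{equation}\label{eq:pair}
 \sum_{l=1}^2\nabla V(x_l)\cdot F^g_l(x_1,x_2)\le-\lambda\big(V(x_1)+V(x_2)\big)
\end{equation}
for all $g\in\GC$ and all nonzero $x_1,x_2$ of the corresponding types.
\end{definition}

Condition \eqref{eq:pair} involves two agents and no graph. It makes $\VV(x):=\sum_{i\in I}V(x_i)$ a Lyapunov function for every network.

\begin{proposition}\label{prop:direct}
Let $V$ be a pairwise Lyapunov function with gauge $\omega$. There is $C'>0$ such that all solutions of all finite and infinite networks satisfy
\begin{equation}\label{eq:direct}
 \VV(x(t))\le\rme^{-\lambda t/2}\VV(x(0))+C'\int_0^t\rme^{-\lambda(t-s)/2}\rho_\omega(u(s))\,\rmd s .
\end{equation}
In particular, the infinite network is uniformly eISS in $\ell^\omega$.
\end{proposition}

\section{Discrete moves and their properties}\label{sec:moves}

In this section we assume that $L=1$, that $0<\varepsilon\le1$, and that
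\begin{itemize}
\item[(H)] all solutions of $\dot x=f(x)$ converge to zero, and no finite network has a nonzero periodic $\varepsilon$-solution.
\end{itemize}
We discretize the pair fields with the same relative accuracy at all amplitudes. Put $\delta:=\varepsilon/100$, fix an integer $Q\ge\sqrt{n+1}/\delta$, and let $\Xi:=\Z^{n+1}\cap[-Q,Q]^{n+1}$. Fix $h>0$ with
\begin{equation}\label{eq:h}
 h\Big(\sqrt{n+1}+\sum_{d\in\Xi}|d|\Big)\le\delta,
\end{equation}
and put $\kappa:=hQ\delta\le\delta^2$. We use the logarithmic coordinates
\[
 \iota(x):=\big(x/|x|,\ \log|x|\big)\in\R^n\times\R,\qquad \pi(z,s):=\rme^s z .
\]
Both maps keep the type, and $\pi(\iota(x))=x$. Given $g\in\GC$ and nonzero $x_1,x_2$, we write
\begin{equation}\label{eq:xi}
 r:=\max\{|x_1|,|x_2|\},\qquad v_l:=F^g_l(x_1,x_2)/r,\qquad \xi_l:=|x_l|\,\mathrm{D}\iota(x_l)v_l .
\end{equation}
With $\hat x_l:=x_l/|x_l|$ we have $\xi_l=(v_l-(\hat x_l\cdot v_l)\hat x_l,\ \hat x_l\cdot v_l)$. Hence $|\xi_l|=|v_l|\le1$.

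A \emph{lattice point} is an element $a$ of $\TC\times h\Z^{n+1}$. Its last coordinate is denoted by $s(a)$, and its \emph{amplitude} is $\|a\|:=\rme^{s(a)}$. A \emph{site} is a lattice point at distance at most $\delta$ from the cylinder $\iota(\R^n\setminus\{0\})$.

\begin{definition}
A quadruple $(a_1,b_1,a_2,b_2)$ of lattice points is a \emph{move} if there are $g\in\GC$ and nonzero states $x_1,x_2$ of the corresponding types such that, for $l=1,2$, the points $a_l,b_l$ have the type of $x_l$ and
\[
 |a_l-\iota(x_l)|\le\delta,\qquad b_l=a_l+hd_l\ \text{ with }\ d_l\in\Xi,\quad |d_l/Q-\xi_l|\le\delta .
\]
We call $(g,x_1,x_2)$ a \emph{witness} of the move.
\end{definition}

For a move, a function $P$ on lattice points and a number $\eta>0$, we put
\[
 D_l(P):=\frac{P(b_l)-P(a_l)}{\|a_l\|},\qquad \Delta_\eta(P):=\sum_{l=1}^2\big(D_l(P)+\eta|D_l(P)|\big).
\]
Thus $\Delta_\eta$ is a discrete version, with a safety margin, of the left-hand side of \eqref{eq:pair}. The first lemma makes it negative on a finite set of sites. It is the only place where (H) is used directly.

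\begin{lemma}\label{lem:duality}
For every finite set $S$ of sites there is a function $P\ge0$, vanishing outside $S$, such that every move with $a_1,a_2\in S$ satisfies $\Delta_{4\delta}(P)<0$ and
\begin{equation}\label{eq:duality}
 \Delta_{4\delta}(P)+\kappa\frac{P(y)}{\|y\|}<0\qquad\text{for all } y\in S\text{ with }\|y\|\le\delta\max_l\|a_l\| .
\end{equation}
\end{lemma}

Ratios of the values of $P$ may become unbounded as $S$ grows, so one cannot simply pass to a limit. The second lemma removes this obstacle.

\begin{lemma}\label{lem:compression}
There are constants $H,C_1,c_1>0$, a function $P$ on the set of all sites, and a nondecreasing function $\zeta:h\Z\to(0,\infty)$ with $\zeta(0)=1$ such that
\begin{itemize}
\item[(a)] $\zeta(s+h)\le H\zeta(s)$ for all $s\in h\Z$;
\item[(b)] $0\le P(a)\le C_1\|a\|\,\zeta(s(a))$ for all sites $a$;
\item[(c)] $\Delta_{2\delta}(P)\le-c_1\zeta(\max_l s(a_l))$ for every move that consists of sites.
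\end{itemize}
\end{lemma}

\section{Converse theorem}\label{sec:main}

We can now state and prove the main result.

\begin{theorem}\label{MT}
Under Assumption~\ref{ass}, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $(f,\GC)$ is robustly attractive.
\item[(ii)] All solutions of $\dot x=f(x)$ converge to zero, and for some $\varepsilon>0$ no finite network has a nonzero periodic $\varepsilon$-solution.
\item[(iii)] There is a pairwise Lyapunov function with some gauge $\omega$.
\item[(iv)] The infinite network is uniformly eISS in $\ell^\omega$ for some gauge $\omega$.
\end{enumerate}
If these statements hold and $f$ and all $g\in\GC$ are positively homogeneous of degree one, then in (iii) and (iv) one can take $\omega(r)=r^p$ for some $p\in[1,\infty)$.
\end{theorem}

\begin{IEEEproof}
The implication (i)$\Rightarrow$(ii) is clear, and (iii)$\Rightarrow$(iv) is Proposition~\ref{prop:direct}.

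Assume (iv), and let $\varepsilon<\min\{1,\mu/M\}$. Adding isolated agents at rest shows that \eqref{eq:eISS} also holds for finite networks. Along an $\varepsilon$-solution, convexity and $\omega(0)=0$ give $\omega(|u_i|)\le\sum_j\beta_{ij}\omega(|x_j|)$. Hence $\rho_\omega(u)\le\varepsilon\rho_\omega(x)$. By Gronwall's lemma, $\rho_\omega(x(t))\le M\rme^{-(\mu-M\varepsilon)t}\rho_\omega(x(0))$, which proves (i).

It remains to prove (ii)$\Rightarrow$(iii). After rescaling time and decreasing $\varepsilon$, we are in the setting of Section~\ref{sec:moves}. Take $P$ and $\zeta$ from Lemma~\ref{lem:compression}, and extend $P$ by zero to all lattice points. Let $[\,\cdot\,]$ denote rounding down each coordinate to $h\Z$.

\emph{Step 1: The gauge.} Define
\[
 \omega(r):=\int_0^r\zeta([\log t])\,\rmd t .
\]
The integrand is positive and nondecreasing, so $\omega$ is convex and of class $\mathcal K_\infty$. By (a), a bounded shift of the argument changes $\zeta$ by a bounded factor. Therefore $\omega(r)$ is bounded above and below by positive multiples of $r\zeta([\log r])$, and $\omega$ is a gauge.

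\emph{Step 2: The function $V$.} Let $t_d$, $d\in\Xi$, be independent and uniformly distributed on $[0,1]$. Put $Y:=\sum_{d\in\Xi}t_dd$ and $Y_d:=Y-t_dd$. For each type, define functions on $\R^{n+1}$ by
\[
 U(\xi):=\EE\,P([\xi+hY]),\qquad U_d(\xi):=\EE\,P([\xi+hY_d]).
\]
Since $\Xi\setminus\{d\}$ spans $\R^{n+1}$, the bounded random vector $Y_d$ has a density. Thus $U_d$ is continuous. From $U(\xi)=\int_0^1U_d(\xi+thd)\,\rmd t$ we obtain the usual formula for the directional derivatives of a box spline series \cite{BHR93}:
\begin{equation}\label{eq:spline}
 \partial_dU(\xi)=\frac{U_d(\xi+hd)-U_d(\xi)}{h}=\frac1h\,\EE\big[P(a+hd)-P(a)\big],\qquad a:=[\xi+hY_d].
\end{equation}
Taking for $d$ the coordinate vectors shows that $U$ is continuously differentiable.

Set $V(x):=U(\iota(x))$ for $x\ne0$, and $V(0):=0$. By \eqref{eq:h}, all lattice points that occur in $U(\xi)$ or in \eqref{eq:spline} lie within distance $\delta$ of $\xi$. For $\xi=\iota(x)$ they are therefore sites, and by (b) the value of $P$ at each of them is at most a fixed multiple of $\omega(|x|)$. Since $\mathrm D\iota(x)$ has norm $1/|x|$, both upper bounds in \eqref{eq:bounds} follow.

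\emph{Step 3: Dissipation.} Fix $g\in\GC$ and nonzero $x_1,x_2$, and use the notation \eqref{eq:xi}. The vector $Q\xi_l$ lies in a unit cube with vertices in $\Xi$. It is thus the mean of a random vector $d_l\in\Xi$ with $|d_l-Q\xi_l|\le\sqrt{n+1}\le\delta Q$. Choose $d_1,d_2$ independently of the variables $t_d$, and put
\[
 a_l:=[\iota(x_l)+hY_{d_l}],\qquad b_l:=a_l+hd_l .
\]
Every outcome $(a_1,b_1,a_2,b_2)$ is a move that consists of sites. By \eqref{eq:xi} and \eqref{eq:spline},
\[
 \nabla V(x_l)\cdot F_l^g(x_1,x_2)=\frac{r}{|x_l|}\nabla U(\iota(x_l))\cdot\xi_l=\frac{r}{hQ}\,\EE\Big[\frac{\|a_l\|}{|x_l|}D_l(P)\Big].
\]
The ratio $\|a_l\|/|x_l|$ differs from $1$ by at most $2\delta$, and $\max_ls(a_l)\ge\log r-\delta$. Hence (c) and Step 1 give
\begin{equation}\label{eq:diss}
 \sum_{l=1}^2\nabla V(x_l)\cdot F_l^g(x_1,x_2)\le\frac r{hQ}\,\EE\,\Delta_{2\delta}(P)\le-c_2\,\omega(r),
\end{equation}
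where $c_2>0$ does not depend on $g,x_1,x_2$. Together with the upper bound on $V$, this proves \eqref{eq:pair}.

For the zero coupling and $x_1=x_2=x$, inequality \eqref{eq:diss} reads $\nabla V(x)\cdot f(x)\le-\frac{c_2}2\omega(|x|)$. A nonzero solution of $\dot x=f(x)$ satisfies $|x(t)|\ge\rme^{-t}|x(0)|$. Integration over $[0,1]$, with $V\ge0$, yields $V(x(0))\ge\frac{c_2}2\omega(|x(0)|/\rme)$. This gives the lower bound in \eqref{eq:bounds} and proves (iii).

\emph{Step 4: Homogeneous dynamics.} Let $\mathcal C$ be the set of all pairs $(P,\zeta)$ that satisfy the conclusions of Lemma~\ref{lem:compression} with the given constants $H,C_1,c_1$. This set is nonempty, and it is convex because $\Delta_{2\delta}$ is convex. It is compact in the topology of pointwise convergence, because of (b) and $H^{-|s|/h}\le\zeta(s)\le H^{|s|/h}$.

Let $a^+$ be the lattice point obtained from $a$ by adding $h$ to the last coordinate. By homogeneity, multiplying both states of a witness by $\rme^h$ leaves $\xi_1,\xi_2$ unchanged. Hence $a\mapsto a^+$ maps moves to moves. It follows that
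\[
 P'(a):=\frac{\rme^{-h}P(a^+)}{\zeta(h)},\qquad \zeta'(s):=\frac{\zeta(s+h)}{\zeta(h)}
\]
defines a continuous map of $\mathcal C$ into itself. By the Schauder--Tychonoff theorem it has a fixed point. At a fixed point $\zeta(s+h)=\zeta(h)\zeta(s)$, so $\zeta(s)=\rme^{(p-1)s}$ for some $p\ge1$. Steps 1--3, applied to this pair, produce a gauge that is bounded above and below by positive multiples of $r^p$. We may replace it by $r^p$.
\end{IEEEproof}

\begin{remark}
For one-way couplings, that is, $g_2=0$ for all $g\in\GC$, condition (iii) is a small-gain condition. Put $W:=-\nabla V\cdot f-\lambda V\ge0$, and let $\gamma_{ij}$ be the total weight of the links through which $j$ acts on $i$. For $u=0$ and nonzero states, \eqref{eq:pair} gives
\[
 \frac{\rmd}{\rmd t}V(x_i)\le-\lambda V(x_i)-\lambda_iW(x_i)+\sum_j\gamma_{ij}W(x_j),\qquad\lambda_i:=1-\sum_j\gamma_{ij},
\]
and \eqref{eq:degree} says that $\sum_i\gamma_{ij}\le\lambda_j$. This is the column-sum inequality behind the construction in \cite{KMS21,NMKZ20}, with gains measured by $W$ instead of $V$. We do not claim that the spectral condition of those papers is itself necessary.
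\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Open multi-agent systems}

Theorem~\ref{MT} uses only networks with a fixed set of agents, but its conclusion extends to open ones. Let finitely many agents be present at each time, and let them obey \eqref{eq:net}. Agents may arrive and leave at arbitrary times, with finitely many such events on bounded intervals. Agent $k$ arrives at time $t_k\ge0$ in the state $x_k^0$, where $t_k=0$ for the initial agents.

\begin{corollary}\label{cor:open}
If $(f,\GC)$ is robustly attractive, there are $M',\mu'>0$, independent of the number of agents, the topologies and the times of arrival and departure, such that
\[
 |x(t)|_\infty\le M'\sum_{k:\ t_k\le t}\rme^{-\mu'(t-t_k)}|x_k^0|+M'\sup_{s\le t}|u(s)|_1,\qquad t\ge0 .
\]
\end{corollary}

In particular, in a robustly attractive network of $N$ agents, the overshoot in the maximum norm grows at most linearly with $N$.

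\subsection{Diffusively coupled linear agents}

Error dynamics in cooperative tracking and in distributed observation often have the form
\begin{equation}\label{eq:diffusive}
 \dot x_i=Ax_i-K\sum_j\alpha_{ij}(t)(x_i-x_j)+u_i,\qquad \alpha_{ij}=\alpha_{ji}\ge0,\quad\sum_j\alpha_{ij}\le1,
\end{equation}
with $A,K\in\R^{n\times n}$. This is \eqref{eq:net} with one type and the coupling $g_1=-g_2=-K(x_1-x_2)$. Common quadratic Lyapunov functions are a standard sufficient tool for such systems. For a single switched system they are conservative \cite{DM99}. For networks of arbitrary size the test is exact.

\begin{corollary}\label{cor:lmi}
The agents \eqref{eq:diffusive} are robustly attractive if and only if there is $\Pi\succ0$ with
\[
 A\trn\Pi+\Pi A\prec0,\qquad (A-2K)\trn\Pi+\Pi(A-2K)\prec0 .
\]
\end{corollary}

\subsection{Choice of the state space}

We call $(f,\GC)$ \emph{$\ell^p$-bounded} if there is $M$ such that $|x(t)|_p\le M|x(0)|_p$ for all $t\ge0$ and all solutions of all finite networks with $u=0$. This property is necessary for uniform eISS in $\ell^p$. The next result shows that the exponent in Theorem~\ref{MT} cannot be fixed in advance, that Orlicz spaces are needed, and that the robustness margin cannot be omitted.

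\begin{proposition}\label{prop:examples}
There are systems $(f,\GC)$ satisfying Assumption~\ref{ass} with each of the following properties.
\begin{itemize}
\item[(a)] Given $p_0\in(1,\infty)$ and an open interval $J\ni p_0$: the system is scalar, linear and robustly attractive, but it is not $\ell^p$-bounded for any $p\in[1,\infty]\setminus J$.
\item[(b)] The system is scalar and robustly attractive, but it is not $\ell^p$-bounded for any $p\in[1,\infty]$.
\item[(c)] The system is linear with $n=2$, and all its finite networks with $u=0$ are exponentially stable with a common decay rate, but it has no pairwise Lyapunov function.
\end{itemize}
\end{proposition}

\section{Conclusions}\label{sec:concl}

For finitely many types of globally Lipschitz agents with additive pairwise couplings and arbitrarily switching topologies of bounded weighted degree, robust attractivity of the origin in all finite networks is equivalent to eISS of the infinite network in a suitable Orlicz space. It is also equivalent to a dissipation inequality for two agents. The proof gives no practical estimate of the gauge, nor of the size of a network that oscillates when the inequality has no solution. Such estimates, and an extension to stability with respect to closed sets, remain open.

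\appendix

\subsection{Proof of Proposition~\ref{prop:direct}}

Let $I$ be finite, and let $X(x)$ be the right-hand side of \eqref{eq:net} for a fixed topology and $u=0$. The zero coupling in \eqref{eq:pair} gives $\nabla V\cdot f\le-\lambda V$. If all $x_i\ne0$, then
\[
 \nabla\VV(x)\cdot X(x)=\sum_i(1-\alpha(i))\nabla V(x_i)\cdot f(x_i)+\sum_e\alpha_e\sum_{l=1}^2\nabla V(x_{i_l(e)})\cdot F_l^{g^e}\le-\lambda\VV(x).
\]
Let $\eta>0$. Since $\omega(r)/r$ is nondecreasing, considering the cases $|u_i|\le\eta|x_i|$ and $|u_i|>\eta|x_i|$ gives
\[
 |\nabla V(x_i)|\,|u_i|\le C\eta\,\omega(|x_i|)+C\eta\,\omega(|u_i|/\eta).
\]
With $\eta:=\lambda/(2C^2)$ we obtain $\nabla\VV\cdot(X+u)\le-\frac\lambda2\VV+C'\rho_\omega(u)$, where $C'$ does not depend on the network.

Next we remove the restriction $x_i\ne0$. By \eqref{eq:bounds}, $\VV$ is locally Lipschitz. Let $x(\cdot)$ be a solution. By Fubini's theorem, for almost every constant vector $z$, all components $x_i(t)+z_i$ are nonzero for almost all $t$. On a bounded time interval, the absolutely continuous function $\VV(x(t)+z)$ then has derivative at most $-\frac\lambda2\VV(x(t)+z)+C'\rho_\omega(u(t))+O(|z|)$ almost everywhere. Integrating and letting $z\to0$ proves \eqref{eq:direct}.

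For $I=\N$, let $x^N$ be the solution obtained by keeping only the agents $1,\dots,N$ and the links among them. On bounded intervals, the components of these solutions are uniformly bounded and uniformly Lipschitz. A subsequence therefore converges componentwise and locally uniformly. By \eqref{eq:degree} and dominated convergence, the limit solves \eqref{eq:net}, so it equals $x$. Fatou's lemma now gives \eqref{eq:direct}, and \eqref{eq:bounds} gives \eqref{eq:eISS}.

\subsection{Proof of Lemma~\ref{lem:duality}}

\emph{Step 1: Tasks.} There are finitely many moves with $a_1,a_2\in S$. Fix a witness for each of them. A \emph{task} consists of such a move, two signs $\sigma_1,\sigma_2\in\{\pm1\}$ and, optionally, a site $y\in S$ with $\|y\|\le\delta\max_l\|a_l\|$. For each task choose $w_l$ between $1+4\delta\sigma_l$ and $1+5\delta\sigma_l$ for $l=1,2$, and choose $w_0\in[1,2]$, so that the durations
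\[
 T_l:=\frac{hQ\|a_l\|}{w_lr}\quad(l=1,2),\qquad T_0:=\frac{\|y\|}{w_0\delta r}
\]
are rational. The \emph{curves} of the task are
\[
 \gamma_l(t):=\pi(a_l+thd_l/T_l),\quad t\in[0,T_l],\qquad\gamma_0(t):=t\,\pi(y)/T_0,\quad t\in[0,T_0].
\]
If the task has no $y$, everything with index $0$ is omitted.

We check that the curves almost solve the equations of motion. For $l=1,2$, write $(z,s):=a_l+thd_l/T_l$ and $(z',s'):=d_l/Q$. By \eqref{eq:h}, the point $(z,s)$ is within $\delta$ of $a_l$ and within $2\delta$ of $\iota(x_l)$. Since $\delta\le1/100$,
\[
 |\gamma_l(t)-x_l|\le(\rme^{2\delta}-1+2\delta\rme^{2\delta})|x_l|\le5\delta|x_l| .
\]
Furthermore, $\dot\gamma_l=r\,w_l\rme^{s-s(a_l)}(z'+s'z)$. Here $|w_l\rme^{s-s(a_l)}-1|\le7\delta$, and the formula for $\xi_l$ gives $|z'+s'z-v_l|\le2\delta+2\delta(1+\delta)\le5\delta$. Thus $|\dot\gamma_l-rv_l|\le13\delta r$. As $L=1$, it follows that
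\begin{equation}\label{eq:defect}
 \big|\dot\gamma_l(t_l)-F^g_l(\gamma_1(t_1),\gamma_2(t_2))\big|\le18\delta r\qquad\text{for all }t_1\in[0,T_1],\ t_2\in[0,T_2].
\end{equation}
Also $|\pi(y)|\le(1+\delta)\|y\|\le2\delta r$ and $|\dot\gamma_0|\le3\delta r$, so $|\dot\gamma_0-f(\gamma_0)|\le5\delta r$.

A \emph{team} consists of one agent on each curve of a task, at arbitrary phases. The members on $\gamma_1$ and $\gamma_2$ are joined by a link of weight one with the coupling $g$, and the member on $\gamma_0$ is isolated. A member on $\gamma_l$ with $|x_l|=r$ has norm at least $0.95r$. By the above estimates, the team can follow its curves using parasitic gains $20\delta$ from this member to each member. The row and column sums of these gains are at most $60\delta$.

\emph{Step 2: An alternative.} For each task $k$, consider the linear form
\[
 \Phi_k(P):=\sum_{l=1}^2\frac{P(b_l)-P(a_l)}{T_l}+\frac{P(y)}{T_0}=\frac r{hQ}\Big(\sum_{l=1}^2w_lD_l(P)+w_0\kappa\frac{P(y)}{\|y\|}\Big)
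\]
on the functions that vanish outside $S$. It has rational coefficients. If $\sigma_lD_l(P)\ge0$, then $w_lD_l(P)\ge D_l(P)+4\delta|D_l(P)|$. Hence it suffices to find $P\ge0$ with $\Phi_k(P)<0$ for all tasks $k$.

We use Ville's theorem of the alternative (see \cite{Gal60}): for a rational matrix $\Phi$, either $\Phi P<0$ componentwise for some $P\ge0$, or $c\trn\Phi\ge0$ for some nonzero rational vector $c\ge0$. Suppose that the second case occurs. We construct a periodic solution that contradicts (H).

\emph{Step 3: A periodic solution.} Choose a rational $t_*>0$ of which all durations are integer multiples, and call the times in $t_*\Z$ \emph{ticks}. Scale $c$ so that $c_kt_*/T$ is an integer for every curve of task $k$, where $T$ is the duration of that curve. At every tick, let $c_kt_*/T$ agents start along this curve. In this stationary regime, each curve of task $k$ carries exactly $c_k$ agents between consecutive ticks. We group them into $c_k$ teams.

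It remains to supply the starting agents from the finishing ones. For $a\in S$, apply $\sum_kc_k\Phi_k(P)\ge0$ to the indicator function of $a$. It says that at each tick at least as many agents finish at the site $a$ as have to start there. Assign the required number of them to their new curves, and call all remaining finishing agents \emph{spare}. Each curve releases as many agents per tick as it takes in, and it preserves the type. For each type, the number of spare agents per tick therefore equals the number of agents that have to start at the origin, on the curves $\gamma_0$.

Leave the spare agents isolated, with zero input. They start from finitely many states. By (H), for every $\eta>0$ they have norm at most $\eta$ after some common number of ticks. During one further interval of length $t_*$, move them to the origin along straight lines. This requires inputs of norm at most $\eta(1+1/t_*)$. The number of agents in this last stage does not depend on $\eta$. Since $c\ne0$, at all times some team member has norm at least $r_0$, where $r_0>0$ does not depend on $\eta$ either. For small $\eta$, these inputs are thus covered by parasitic gains of total sum at most $\delta$. On reaching the origin, the agents start on the curves $\gamma_0$.

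This scheme uses finitely many agents, and all row and column sums of the gains are at most $61\delta<\varepsilon$. If the same assignment is used at every tick, the agents exchange their roles according to a fixed permutation. We have obtained a nonzero periodic $\varepsilon$-solution of a finite network, which contradicts (H).

\subsection{Proof of Lemma~\ref{lem:compression}}

Put $R:=2/\kappa>1/\delta$. The \emph{level} of a site is $\ell(a):=\lfloor\log_R\|a\|\rfloor$. Each level contains at least one and at most $m$ sites, for some $m\in\N$. Define
\[
 B:=10mR^2,\qquad c_0:=\kappa/R=2R^{-2},\qquad G:=\log(2BR^3/\delta),\qquad H:=\rme^{4G(4m+1)} .
\]
Fix an integer $K\ge3$. Let $S$ be the set of sites with $|\ell(a)|\le K$, and take $P$ from Lemma~\ref{lem:duality}. We modify $P$ so that it satisfies estimates independent of $K$.

\emph{Step 1: Ordering the sites.} For each $a\in S$ there is a move $(a,b,a,b)$, witnessed by the zero coupling with $x_1=x_2$. For this move $\Delta_{4\delta}(P)\ge-2P(a)/\|a\|$. Lemma~\ref{lem:duality} thus gives $P(a)>0$, and $P(y)<R\,(\|y\|/\|a\|)P(a)$ for all $y\in S$ with $\|y\|\le\delta\|a\|$. In particular, $P(y)<P(a)$ if $\ell(y)\le\ell(a)-2$.

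Enumerate $S$ as $y_1,y_2,\dots$ so that $P(y_j)$ is nondecreasing, and write $\ell_j:=\ell(y_j)$. Then
\begin{equation}\label{eq:order}
 i\le j\quad\Longrightarrow\quad\ell_i\le\ell_j+1 .
\end{equation}
With the convention $P(y_0):=0$, define the normalized increments and their maxima by
\[
 q_j:=R^{-\ell_j}\big(P(y_j)-P(y_{j-1})\big)\ge0,\qquad Z_\sigma:=\max\{q_j:\ \ell_j\le\sigma\},\quad\sigma\in\Z,
\]
where $\max\emptyset:=0$. Since $q_1>0$ and $\ell_1\le-K+1$, we have $Z_\sigma>0$ for $\sigma\ge-K+1$.

\emph{Step 2: Compression.} Call an increment $q_j$ \emph{significant} if $q_j>0$ and $q_j\ge Z_{\ell_j-4}$. Every positive $Z_\sigma$ equals a significant increment. Let $\LC$ be the set of logarithms of the significant increments. Let $\chi$ be the primitive of the indicator function of $\LC+[-2G,2G]$ with $\chi(\log Z_0)=0$. Put
\[
 \Theta(t):=\rme^{\chi(\log t)}\quad(t>0),\qquad\Theta(0):=0,\qquad\tilde P(y_j):=\sum_{i\le j}R^{\ell_i}\Theta(q_i).
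\]
The function $\Theta$ is nondecreasing. It is linear near each significant increment and constant across the large gaps between them.

Let $\sigma\ge-K+2$. If $q_j$ is significant and $Z_{\sigma-1}<q_j<Z_\sigma$, then $\ell_j\ge\sigma$ and $Z_{\ell_j-4}<Z_\sigma$. Hence $\sigma\le\ell_j\le\sigma+3$, and there are at most $4m$ such increments. The part of $\LC+[-2G,2G]$ that lies between $\log Z_{\sigma-1}$ and $\log Z_\sigma$ therefore has measure at most $4G(4m+1)$. Consequently,
\begin{equation}\label{eq:harnack}
 \Theta(Z_{\sigma-1})\le\Theta(Z_\sigma)\le H\,\Theta(Z_{\sigma-1}),\qquad\Theta(Z_0)=1 .
\end{equation}
By \eqref{eq:order}, \eqref{eq:harnack} and summation of a geometric series, for $\ell_j\ge-K+1$ we also have
\begin{equation}\label{eq:upper}
 0\le\tilde P(y_j)\le2mR^{\ell_j+1}\Theta(Z_{\ell_j+1})\le2mRH\,\|y_j\|\,\Theta(Z_{\ell_j}).
\end{equation}

\emph{Step 3: Compression preserves dissipation.} Consider a move with all four points in $S$ and $\sigma:=\max_l\ell(a_l)\ge-K+3$. If $\{a_l,b_l\}=\{y_i,y_{i'}\}$ with $i\le i'$, let $J_l:=\{j:\ i<j\le i'\}$. The levels of $a_l$ and $b_l$ differ by at most one. By \eqref{eq:order}, $|\ell_j-\ell(a_l)|\le2$ for all $j\in J_l$. Hence $J_l$ has at most $5m$ elements, and
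\begin{equation}\label{eq:sum}
 D_l(P)=\pm\sum_{j\in J_l}\frac{R^{\ell_j}}{\|a_l\|}\,q_j,\qquad R^{-3}\le\frac{R^{\ell_j}}{\|a_l\|}\le R^2 .
\end{equation}
The same formula, with the same sign and with $\Theta(q_j)$ in place of $q_j$, gives $D_l(\tilde P)$.

Let $q$ be the largest $q_j$ with $j\in J_1\cup J_2$. It exists and is positive, because $\Delta_{4\delta}(P)<0$. By \eqref{eq:sum},
\begin{equation}\label{eq:q}
 R^{-3}q\le|D_1(P)|+|D_2(P)|\le Bq .
\end{equation}
Choose $y=y_j$ with $\ell_j\le\sigma-2$ and $q_j=Z_{\sigma-2}$. Then $\|y\|\le\delta\max_l\|a_l\|$ and $P(y)/\|y\|\ge q_j/R$. Thus \eqref{eq:duality} yields
\begin{equation}\label{eq:before}
 \Delta_{4\delta}(P)+c_0Z_{\sigma-2}<0 .
\end{equation}
Together with \eqref{eq:q}, this implies $Z_{\sigma-2}\le Bq/c_0\le\rme^Gq$.

We claim that $\log q$ is within distance $G$ of $\LC$. If $q\ge Z_{\sigma-2}$, then $q$ is significant, because all $j\in J_1\cup J_2$ satisfy $\ell_j\le\sigma+2$. Otherwise $q<Z_{\sigma-2}\le\rme^Gq$, and $\log Z_{\sigma-2}\in\LC$. This proves the claim.

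It follows that $\Theta(t)=\theta t$ on $[\rme^{-G}q,\rme^Gq]$, where $\theta:=\Theta(q)/q$. For smaller $t\ge0$, both $\Theta(t)$ and $\theta t$ lie in $[0,\rme^{-G}\theta q]$. Therefore
\[
 |\Theta(t)-\theta t|\le\rme^{-G}\theta q\qquad\text{for }0\le t\le\rme^Gq .
\]
This estimate applies to $Z_{\sigma-2}$ and to all increments in \eqref{eq:sum}. In particular, $\sum_l|D_l(\tilde P)-\theta D_l(P)|\le B\rme^{-G}\theta q$. Using \eqref{eq:before}, \eqref{eq:q} and the definition of $G$, we obtain
\begin{align}
 \Delta_{2\delta}(\tilde P)+c_0\Theta(Z_{\sigma-2})
 &\le\theta\big(\Delta_{2\delta}(P)+c_0Z_{\sigma-2}\big)+3B\rme^{-G}\theta q\nonumber\\
 &\le-2\delta\theta\big(|D_1(P)|+|D_2(P)|\big)+3B\rme^{-G}\theta q\nonumber\\
 &\le\theta q\big(-2\delta R^{-3}+3B\rme^{-G}\big)\le0 .\label{eq:after}
\end{align}

\emph{Step 4: Passage to the limit.} Put $\zeta(s):=\Theta(Z_{\lfloor s/\log R\rfloor})$, $C_1:=2mRH$ and $c_1:=c_0H^{-2}$. These constants do not depend on $K$. By \eqref{eq:harnack}, \eqref{eq:upper} and \eqref{eq:after}, each single inequality in (a)--(c) holds for $(\tilde P,\zeta)$ once $K$ is large enough. For fixed $s$ and $a$ and large $K$, the value $\zeta(s)$ stays in a compact subset of $(0,\infty)$, and $\tilde P(a)$ stays bounded. There are countably many sites, so a diagonal subsequence converges pointwise as $K\to\infty$. Its limit has all the required properties.

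\subsection{Proof of Corollary~\ref{cor:open}}

Take $V$ and $\omega$ from Theorem~\ref{MT}. The sum $\VV$ does not increase at a departure, increases by $V(x_k^0)$ when agent $k$ arrives, and obeys \eqref{eq:direct} in between. Convexity gives $\sum_i\omega(r_i)\le\omega(\sum_ir_i)$. Hence, for a constant $M_1$,
\[
 \omega(|x(t)|_\infty)\le M_1\sum_{k:\ t_k\le t}\rme^{-\lambda(t-t_k)/2}\omega(|x_k^0|)+M_1\,\omega\big(\sup_{s\le t}|u(s)|_1\big).
\]
Since $\omega$ is a gauge, there are $b,M_2\ge1$ with $\theta^b\omega(r)\le M_2\,\omega(\theta r)$ for all $\theta\in(0,1]$. With $\mu':=\lambda/(2b)$, the exponential factors can thus be moved inside $\omega$. Now combine the terms as above, use $M'\omega(r)\le\omega(M'r)$ for $M'\ge1$, and apply $\omega^{-1}$.

\subsection{Proof of Corollary~\ref{cor:lmi}}

Put $A_1:=A$ and $A_2:=A-2K$. If $x_1=z_1+z_2$ and $x_2=z_1-z_2$, the pair fields are $F_1=A_1z_1+A_2z_2$ and $F_2=A_1z_1-A_2z_2$. For $V(x):=x\trn\Pi x$ we have $V(x_1)+V(x_2)=2V(z_1)+2V(z_2)$. The matrix inequalities therefore make $V$ a pairwise Lyapunov function, and sufficiency follows from Theorem~\ref{MT}.

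Conversely, let the agents be robustly attractive, and let $V$ be a pairwise Lyapunov function. Suppose that no $\Pi\succ0$ solves the inequalities. Since $A$ is Hurwitz, no symmetric $\Pi$ solves them. Separate the subspace of all pairs $(A_k\trn\Pi+\Pi A_k)_{k=1,2}$ from the open cone of pairs of negative definite matrices. As in \cite{KP87}, this gives $S_1,S_2\succeq0$ such that $S:=S_1+S_2\ne0$ and $A_1S_1+A_2S_2$ is skew-symmetric.

Let $z_1,z_2$ be independent centered Gaussian vectors with covariances $S_1,S_2$. Then $x_1$ and $x_2$ have covariance $S$ and are almost surely nonzero. By joint normality, $\EE[F_1\mid x_1]=\Omega x_1$ for some matrix $\Omega$, and $\Omega S=\EE[F_1x_1\trn]=A_1S_1+A_2S_2$. Hence $\Omega S+S\Omega\trn=0$, and $\rme^{t\Omega}x_1$ has the same distribution for all $t$. The gradient of $V$ grows at most polynomially, so we may differentiate the constant function $\EE\,V(\rme^{t\Omega}x_1)$ under the expectation. This gives
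\[
 \EE[\nabla V(x_1)\cdot F_1]=\EE[\nabla V(x_1)\cdot\Omega x_1]=0 .
\]
The pair $(x_2,F_2)$ has the same distribution as $(x_1,F_1)$. Taking expectations in \eqref{eq:pair} yields $0\le-2\lambda\,\EE\,V(x_1)<0$, a contradiction.

\subsection{Proof of Proposition~\ref{prop:examples}}

Let $\omega(r)=r^{p_0}$ with $p_0>1$, or $\omega(r)=r^2+r^4$. Put $\varphi(x):=\operatorname{sign}(x)\,\omega(|x|)/\omega'(|x|)$, that is, $\varphi(x)=x/p_0$ or $\varphi(x)=x(1+x^2)/(2+4x^2)$. Both functions are globally Lipschitz. Consider one type of scalar agents with $f(x)=-x$. Besides the zero coupling, take the coupling with the pair fields
\[
 F_1=-(1+\eta)x_1+\varphi(x_1)+x_2,\qquad F_2=-\eta x_2-\varphi(x_2),\qquad0<\eta\le1 .
\]
Let $V(x):=\omega(|x|)$ and $r_l:=|x_l|$. By convexity, $\omega(r_1)+\omega'(r_1)(r_2-r_1)\le\omega(r_2)$. Hence
\[
 V'(x_1)F_1+V'(x_2)F_2\le-\eta\sum_{l=1}^2r_l\omega'(r_l)\le-\eta\big(V(x_1)+V(x_2)\big).
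\]
Also $V'f\le-V$. Thus $V$ is a pairwise Lyapunov function, and the system is robustly attractive.

(a) For $\omega(r)=r^{p_0}$ the pair field is linear. Denote its matrix by $B_\eta$. We claim that, for small $\eta$ and every $p\in[1,\infty]\setminus J$, the induced $\ell^p$ norm satisfies
\begin{equation}\label{eq:expand}
 \|\rme^{tB_\eta}\|_p>1\qquad\text{for some }t>0 .
\end{equation}
First let $\eta=0$. For finite $p\ne p_0$, the derivative of $|x|_p^p/p$ along $\dot x=B_0x$ at the point $(1,s)$, $s>0$, is $s-1+(1-s^p)/p_0$. It vanishes at $s=1$ with nonzero slope, so it is positive somewhere. For $p=\infty$, note that $\dot x_1=1/p_0>0$ at $(1,1)$. Thus \eqref{eq:expand} holds for $\eta=0$ and all $p\ne p_0$. It is an open condition in $(\eta,1/p)$, so the claim follows by compactness.

Now index $2^k$ agents by $\{1,2\}^k$. During the $j$th time interval of length $t$, link with weight one the agents that differ only in the $j$th digit. The transition matrix after $k$ intervals is the $k$th tensor power of $\rme^{tB_\eta}$. Testing it on product vectors shows that its $\ell^p$ norm is at least $\|\rme^{tB_\eta}\|_p^k$, which is unbounded in $k$.

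(b) Choose disjoint open intervals around $2$ and $4$, and choose $\eta$ so small that (a) applies to both. Take $\omega(r)=r^2+r^4$. Locally uniformly, $\varphi(sx)/s$ tends to $x/2$ as $s\to0$ and to $x/4$ as $s\to\infty$. A bound $|x(t)|_p\le M|x(0)|_p$ is invariant under scaling of the states. By continuous dependence of solutions, it would pass to both linear systems with $p_0=2$ and $p_0=4$. By (a), this is impossible for every $p$.

(c) With the same $\eta$, let the first coordinates of the agents obey the linear system with $p_0=2$, and the second coordinates the one with $p_0=4$. By Proposition~\ref{prop:direct}, applied to each coordinate, all finite networks are exponentially stable with a common rate. If there were a pairwise Lyapunov function, the last statement of Theorem~\ref{MT} would make both linear systems $\ell^p$-bounded for the same $p$. This again contradicts (a).

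\begin{thebibliography}{99}

\bibitem{HM17} J.~M. Hendrickx and S.~Martin, ``Open multi-agent systems: Gossiping with random arrivals and departures,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2017.

\bibitem{FF21} M.~Franceschelli and P.~Frasca, ``Stability of open multiagent systems and applications to dynamic consensus,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.

\bibitem{NMKZ20} N.~Noroozi, A.~Mironchenko, C.~Kawan, and M.~Zamani, ``Small-gain theorem for stability, cooperative control and distributed observation of infinite networks,'' arXiv:2002.07085, 2020.

\bibitem{KMS21} C.~Kawan, A.~Mironchenko, A.~Swikir, N.~Noroozi, and M.~Zamani, ``A Lyapunov-based small-gain theorem for infinite networks,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.

\bibitem{MKG21} A.~Mironchenko, C.~Kawan, and J.~Gl\"uck, ``Nonlinear small-gain theorems for input-to-state stability of infinite interconnections,'' \emph{Math. Control Signals Syst.}, vol.~33, 2021.

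\bibitem{Wil72} J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, 1972.

\bibitem{JB25} I.~Jang and L.~J. Bridgeman, ``Dissipativity and $\mathcal L_2$ stability of large-scale networks with changing interconnections,'' arXiv:2511.18551, 2025.

\bibitem{SW95} E.~D. Sontag and Y.~Wang, ``On characterizations of the input-to-state stability property,'' \emph{Syst. Control Lett.}, vol.~24, 1995.

\bibitem{BM26} P.~Bachmann and A.~Mironchenko, ``Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems,'' arXiv:2611.12601, 2026.

\bibitem{GLW15} R.~Geiselhart, M.~Lazar, and F.~R. Wirth, ``A relaxed small-gain theorem for interconnected discrete-time systems,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.

\bibitem{NMW22} N.~Noroozi, A.~Mironchenko, and F.~R. Wirth, ``A relaxed small-gain theorem for discrete-time infinite networks,'' \emph{Automatica}, vol.~142, 2022.

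\bibitem{Sha94} J.~S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~39, 1994.

\bibitem{DIRR15} G.~Dirr, H.~Ito, A.~Rantzer, and B.~S. R\"uffer, ``Separable Lyapunov functions for monotone systems: Constructions and limitations,'' \emph{Discrete Contin. Dyn. Syst. Ser.~B}, vol.~20, 2015.

\bibitem{Con78} C.~Conley, \emph{Isolated Invariant Sets and the Morse Index}. American Mathematical Society, 1978.

\bibitem{Gal60} D.~Gale, \emph{The Theory of Linear Economic Models}. McGraw-Hill, 1960.

\bibitem{BHR93} C.~de~Boor, K.~H\"ollig, and S.~Riemenschneider, \emph{Box Splines}. Springer, 1993.

\bibitem{Kri76} J.-L. Krivine, ``Sous-espaces de dimension finie des espaces de Banach r\'eticul\'es,'' \emph{Ann. of Math.}, vol.~104, 1976.

\bibitem{DM99} W.~P. Dayawansa and C.~F. Martin, ``A converse Lyapunov theorem for a class of dynamical systems which undergo switching,'' \emph{IEEE Trans. Autom. Control}, vol.~44, 1999.

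\bibitem{KP87} V.~A. Kamenetskiy and Ye.~S. Pyatnitskiy, ``An iterative method of Lyapunov function construction for differential inclusions,'' \emph{Syst. Control Lett.}, vol.~8, 1987.

\end{thebibliography}

\end{document}
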